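\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\def\D{\mathcal{D}}
\def\Pc{\mathcal{P}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}

\title{On the de la Garza Phenomenon for Exact and Constrained Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complete class theorems reduce the search for an optimal design to designs with few support points. The theorems of Yang (2010) and its successors change points and weights freely, so the improved design may be impossible to run. Does the reduction survive when the number of runs is fixed or the design is constrained? We answer this question for independent observations with one covariate on a compact interval and a continuous one-point information matrix $C(x)$. Given an integer $k$ and a sign, we attach to every closed class of designs a subclass that does not otherwise depend on the model. These subclasses are all complete in the Loewner ordering if and only if, for every positive definite $Q$, the function $\tr\{QC(x)\}$ consists of at most $k$ monotone pieces with prescribed directions. This condition is weaker than Yang's. We also show that: (i) under it, every $N$-run design is dominated by an $N$-run design on as many points as in Yang's theorem, plus at most one run between neighbouring points; (ii) under a minimum spacing these points become equally spaced clusters; (iii) for polynomial regression the resulting classes of exact designs are exactly the admissible ones; and (iv) a second condition, implied by the Chebyshev assumption of Yang and Stufken (2012), characterizes the phenomenon for all classes of designs bounded between two measures.
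\end{abstract}

\section{Introduction}
An experiment has a whole number of runs, and these can seldom be placed at will. Blood samples from one subject must be some minutes apart, visits must fall in agreed windows, and cohorts may have fixed sizes. General design theory sets such restrictions aside and works with arbitrary probability measures, called approximate designs. For nonlinear models it also fixes a guess of the parameter. We keep this local point of view throughout.

One of the most useful facts about approximate designs is the de la Garza (1954) phenomenon: in polynomial regression with $p$ parameters, every design is dominated in the Loewner ordering by one with $p$ points. Building on Yang and Stufken (2009), Yang (2010, Theorem 2) extended it to nonlinear models. If the information matrix involves $k$ nonconstant functions, and certain iterated derivatives of them never vanish, then about $k/2$ points suffice. Dette and Melas (2011) replaced the derivative assumption by a Chebyshev assumption. Yang and Stufken (2012) obtained smaller classes by increasing a principal submatrix instead of one entry, and Dette and Schorning (2013) derived their theorem from principal representations. Dette, Liu and Yue (2020) studied geometric conditions and several factors.

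All of these results concern unconstrained approximate designs. Applied to a feasible $N$-run design, they return a design whose weights are in general not multiples of $1/N$ and which ignores any spacing rule. Rounding it destroys the Loewner inequality. The proofs do not adapt directly, because they rest on the freedom to choose weights, and the information matrices of $N$-run designs need not form a convex set.

Can a design be improved to one of simple form without leaving the class of feasible designs? We show that it can, and we determine exactly for which models the reduction works in all closed classes at once (Theorem \ref{main}). The condition requires no derivatives and no Chebyshev system, and it holds whenever Yang's does. For exact designs with any number of parameters and runs, and with lower and upper bounds on the gaps between runs, the reduced class is explicit (Theorem \ref{exact}). A companion characterization for bounded designs (Theorem \ref{bounded}) yields the complete classes of Yang, of Dette and Melas, and of Yang and Stufken under a weaker assumption. Models that satisfy only their Chebyshev assumption also fall under Theorem \ref{main}, with $2k$ in place of $k$, and the factor two cannot be reduced (Theorem \ref{compare}).

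Several special cases have a history. Constantine, Lim and Studden (1987) studied admissible exact designs for unconstrained polynomial regression. The alternation of multiple and single points is known for extremes of power sums and for real-rooted polynomials; see Ursell (1959), Arnold (1986), Kostov (1989), Meguerditchian (1992), and Lien and Schabert (2024). We claim no novelty for that pattern in the unconstrained polynomial case. Measures that switch between two bounds are familiar from Markov's moment problem (Krein and Nudelman, 1977) and from optimal bounded designs (Wynn, 1982; Sahm and Schwabe, 2001; Reuter and Schwabe, 2023).

Section 2 gives the definitions and the strategy. The main results are in Section 3 and their applications in Section 4. Section 5 discusses their limits, and the Appendix contains the longer proofs.

\section{The strategy}
A design $\xi$ is a probability measure on a compact interval $[A,B]$, with distribution function $F_\xi$. The set of designs is compact for weak convergence, which is metrized by $\int_A^B|F_\xi-F_\zeta|\,dx$. As in Yang (2010), the information matrix is written as
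\begin{equation}
I_\xi(\theta)=P(\theta)\,C_\xi\,P(\theta)^T,\qquad C_\xi=\int C(x)\,d\xi(x),
\end{equation}
with $P(\theta)$ nonsingular. We assume only that $C(x)$ is a symmetric $p\times p$ matrix, continuous in $x$. It may depend on the fixed value of $\theta$. A design $\zeta$ \emph{dominates} $\xi$ if $C_\zeta-C_\xi$ is nonnegative definite. A subclass of a class $\D$ is \emph{complete in} $\D$ if each member of $\D$ is dominated by a member of the subclass. For a positive definite matrix $Q$, written $Q>0$, let
\[
u_Q(x)=\tr\{QC(x)\}.
\]
These functions are classical in the study of admissibility (Karlin and Studden, 1966).

Fix an integer $k\geq1$ and a sign $\sigma=\pm1$, and put $s_j=\sigma(-1)^{k-j}$ for $j=0,\ldots,k$. We use two conditions, one on monotone pieces and one on level crossings.

\medskip\noindent\textbf{Condition M$(k,\sigma)$.} For every $Q>0$ there are $A=t_0\leq t_1\leq\cdots\leq t_k=B$ such that $s_ju_Q$ is nondecreasing on $[t_{j-1},t_j]$ for $j=1,\ldots,k$.

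\medskip\noindent\textbf{Condition L$(k,\sigma)$.} There are no $Q>0$, real $c$ and points $x_0<\cdots<x_k$ with $s_j\{u_Q(x_j)-c\}<0$ for $j=0,\ldots,k$.

\medskip
M implies L, by Proposition \ref{steps} in the Appendix. Since pieces may be degenerate, M passes to subintervals. An increasing change of variable preserves M$(k,\sigma)$, and a decreasing one turns it into M$(k,(-1)^k\sigma)$.

The supports in the four cases of Yang's theorem will be called \emph{frames}. Thus a frame is a subset of $[A,B]$ with
\begin{itemize}
\item[(a)] at most $(k+1)/2$ points including $A$, if $k$ is odd and $\sigma=-1$;
\item[(b)] at most $(k+1)/2$ points including $B$, if $k$ is odd and $\sigma=1$;
\item[(c)] at most $k/2+1$ points including $A$ and $B$, if $k$ is even and $\sigma=1$;
\item[(d)] at most $k/2$ points, if $k$ is even and $\sigma=-1$.
\end{itemize}
In each case the bound is the number of $j\in\{0,\ldots,k\}$ with $s_j=1$.

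Under constraints, the number of support points is no longer the right measure of simplicity. We count instead the independent ways in which mass can be moved.

\begin{Definition}\label{rigid}
Let $\D$ be a closed class of designs. A design $\xi\in\D$ is \emph{movable} if there are $A=t_0<\cdots<t_k=B$, $\epsilon>0$ and a continuous map $h\mapsto\zeta_h$ from $[0,\epsilon]^k$ to $\D$ such that $D_h=F_\xi-F_{\zeta_h}$ satisfies
\begin{equation}\label{move}
s_jD_h\geq0\ \text{ on }(t_{j-1},t_j),\qquad \int_{t_{j-1}}^{t_j}|D_h|\,dx=h_j,\qquad j=1,\ldots,k.
\end{equation}
A design is \emph{rigid} in $\D$ if it is in the closure of the set of non-movable members of $\D$.
\end{Definition}

In (\ref{move}), mass in the $j$th interval moves to the right if $s_j=1$ and to the left if $s_j=-1$. Rigidity depends on $\D$, $k$ and $\sigma$, but not on $C$.

Our main example is the following. Fix weights $\omega_1,\ldots,\omega_N>0$ with sum one; ordinary exact designs have $\omega_i=1/N$. A \emph{schedule} is a vector $\bx$ of runs $A\leq x_1\leq\cdots\leq x_N\leq B$. We identify it with the design $\xi_\bx=\{(x_i,\omega_i)\}$, which determines it. Put $x_0=A$ and $x_{N+1}=B$, and call $\gamma_i=x_{i+1}-x_i$ the $i$th gap. A \emph{schedule class} is a polytope $\Pc$ defined by windows and gap bounds,
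\begin{equation}\label{poly}
L_i\leq x_i\leq U_i\quad(1\leq i\leq N),\qquad \delta_i\leq\gamma_i\leq\Delta_i\quad(0\leq i\leq N),
\end{equation}
where $0\leq\delta_i\leq\Delta_i\leq\infty$.

Earlier proofs find the dominating design by solving moment equations. We instead maximize over $\D$ a smooth approximation to the smallest eigenvalue of $C_\zeta-C_\xi$, after replacing $C$ by a nearby polynomial matrix. If the maximizer were movable, its $k$ moves could be balanced so that the first-order gain is as large as the whole change in the information matrix. The gain would then exceed the second-order loss. This argument needs no convexity of $\D$.

\section{The approach}
\subsection{Algebra results}
The first lemma uses the standard exponential smoothing of an extreme eigenvalue (see Nesterov, 2007). Below, $\|\cdot\|$ is the operator norm.

\begin{Lemma}\label{penalty}
Let $\D$ be closed, let $\xi\in\D$, and let continuous symmetric matrices $H_n$ converge uniformly to $C$. There are $\xi_n\in\D$, $Q_n>0$ and constants $K_n$ such that every limit point of $(\xi_n)$ dominates $\xi$ and
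\begin{equation}\label{opt}
\int\tr(Q_nH_n)\,d(\zeta-\xi_n)\leq K_n\Big\|\int H_n\,d(\zeta-\xi_n)\Big\|^2\qquad\text{for all }\zeta\in\D.
\end{equation}
\end{Lemma}
\begin{proof}
Put $X_n(\zeta)=\int H_n\,d(\zeta-\xi)$ and $G_n(X)=-\tr e^{-nX}$. Let $\xi_n$ maximize $G_n(X_n(\zeta))$ on the compact set $\D$. The value at $\zeta=\xi$ is $-p$, so all eigenvalues of $X_n(\xi_n)$ are at least $-(\log p)/n$. Hence every limit point dominates $\xi$. The gradient of $G_n$ at $X_n(\xi_n)$ is $Q_n=ne^{-nX_n(\xi_n)}>0$, and the second derivatives of $G_n$ are bounded on a ball containing $X_n(\D)$. Taylor's formula and the maximality of $\xi_n$ give (\ref{opt}).
\end{proof}

The next three lemmas are proved in the Appendix.

\begin{Lemma}\label{smooth}
There are symmetric polynomial matrices $H_n$, converging uniformly to $C$ on $[A,B]$, such that for every $n$ and $Q>0$ the function $v=\tr(QH_n)$ has the following properties.
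\begin{itemize}
\item[(a)] Under M$(k,\sigma)$, $v'(x)=\sigma g(x)\prod_{i=1}^{k-1}(x-r_i)$.
\item[(b)] Under L$(k,\sigma)$, $v(x)-c=\sigma g(x)\prod_{i=1}^{k}(x-r_i)$ for every $c\in v([A,B])$.
\end{itemize}
In each factorization the $r_i$ are real, and $g$ is positive and infinitely differentiable on $[A,B]$.
\end{Lemma}

\begin{Lemma}\label{key}
Assume M$(k,\sigma)$ and take $H_n$ from Lemma \ref{smooth}. A design $\xi_n\in\D$ that satisfies (\ref{opt}) with some $Q_n>0$ is not movable.
\end{Lemma}

We say that a vector $e\in\mathbb{R}^N$ \emph{alternates} if $s_je_{i_j}>0$, $j=1,\ldots,k$, for some $i_1<\cdots<i_k$.

\begin{Lemma}\label{alt}
A schedule $\bx$ is rigid in a schedule class $\Pc$ if and only if there is no $\by\in\Pc$ for which $\by-\bx$ alternates.
\end{Lemma}

\subsection{The main tools}
\begin{Theorem}\label{main}
For a continuous symmetric $C$ on $[A,B]$, the following are equivalent.
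\begin{itemize}
\item[(i)] Condition M$(k,\sigma)$ holds.
\item[(ii)] In every closed class of designs, the rigid designs are complete.
\item[(iii)] In every class of equally weighted $k$-run schedules defined by windows, the rigid designs are complete.
\end{itemize}
\end{Theorem}
\begin{proof}
Assume (i) and let $\xi\in\D$. Apply Lemma \ref{penalty} to the matrices of Lemma \ref{smooth}. By Lemma \ref{key}, no $\xi_n$ is movable. A limit point of $(\xi_n)$ is therefore rigid, and it dominates $\xi$. This gives (ii), which contains (iii).

Suppose (i) fails. By Proposition \ref{steps} there are $Q>0$ and $a_1<b_1\leq\cdots\leq a_k<b_k$ with $s_j\{u_Q(b_j)-u_Q(a_j)\}<0$. Take the windows $[a_j,b_j]$, and let $x_j$ maximize $u_Q$ on the $j$th window. If $\by$ is in this class and dominates $\bx$, then $\sum u_Q(y_j)\geq\sum u_Q(x_j)$, so each $y_j$ is also a maximizer. Thus $y_j<b_j$ when $s_j=1$, and $y_j>a_j$ when $s_j=-1$. Every $y_j$ can be shifted in the direction $s_j$, so $\by$ is not rigid by Lemma \ref{alt}. Hence (iii) fails.
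\end{proof}

For exact designs the complete class can be written down.

\begin{Theorem}\label{exact}
Assume M$(k,\sigma)$. For any $N$, any weights and any schedule class $\Pc$, every schedule in $\Pc$ is dominated by a rigid schedule in $\Pc$. The rigid schedules have the following form.
\begin{itemize}
\item[(a)] Each lies on a face of $\Pc$ of dimension at most $k-1$.
\item[(b)] If there are no windows, $\bx$ is rigid if and only if its list of gaps splits into consecutive, possibly empty segments
\[
R_0,\ E_1,\ R_1,\ \ldots,\ E_k,\ R_k,
\]
where each $E_j$ has at most one gap, and all gaps in $R_j$ equal their lower bounds if $s_j=1$ and their upper bounds if $s_j=-1$.
\item[(c)] If there are neither windows nor gap bounds, $\bx$ is rigid if and only if all runs lie on a frame, except for at most one run strictly between each two neighbouring points of the frame.
\end{itemize}
\end{Theorem}
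\begin{proof}
Completeness follows from Theorem \ref{main}. We use Lemma \ref{alt} for the rest.

(a) Suppose $\bx$ is in the relative interior of a face of dimension at least $k$. Some $k$ coordinates are linearly independent on the space of directions of that face. So one of these directions alternates, and $\bx$ is not rigid.

(b) Call gap $i$ \emph{$j$-free} if $s_j=1$ and $\gamma_i>\delta_i$, or if $s_j=-1$ and $\gamma_i<\Delta_i$. We claim that $\bx$ is not rigid exactly when
\begin{equation}\label{free}
\text{there are }0\leq n_0<\cdots<n_k\leq N\text{ such that gap $n_j$ is $j$-free for each }j.
\end{equation}
Given (\ref{free}), add $s_j\epsilon$ to $x_i$ for $n_{j-1}<i\leq n_j$, $j=1,\ldots,k$. Gap $n_j$ changes in the direction $-s_j$ and the other gaps do not change. For small $\epsilon>0$ this is a feasible alternating change.

Conversely, let $e=\by-\bx$ alternate at $i_1<\cdots<i_k$, with $\by\in\Pc$. Put $i_0=0$, $i_{k+1}=N+1$ and $e_0=e_{N+1}=0$. Then $s_j(e_{i_{j+1}}-e_{i_j})<0$ for $j=0,\ldots,k$. So $s_j(e_{n_j+1}-e_{n_j})<0$ for some $n_j$ with $i_j\leq n_j<i_{j+1}$, and gap $n_j$ is $j$-free. The claim follows.

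Now read the gaps from the left. Let $E_1$ be the first $0$-free gap, $E_2$ the first $1$-free gap after it, and so on up to $E_k$, using empty segments once the list is exhausted. If (\ref{free}) fails, no $k$-free gap follows $E_k$, and we have the stated splitting. On the other hand, suppose that such a splitting and (\ref{free}) both hold. Then $n_0$ lies beyond $R_0$. So $n_1$ lies beyond $E_1$, and therefore beyond $R_1$. Continuing, $n_k$ lies beyond $R_k$, which is impossible.

(c) Take $\delta_i=0$ and $\Delta_i=\infty$ in (b). Then $R_j$ is empty if $s_j=-1$ and consists of zero gaps if $s_j=1$. So (b) says that the sequence $x_0\leq\cdots\leq x_{N+1}$ may rest at one location for each $j$ with $s_j=1$, and passes from each location to the next in at most two gaps. If $s_0=1$ the first location is $A$. Otherwise it is reached within one gap, so no run precedes it. The same holds at $B$ with $s_k$. The locations thus form a frame, and two adjacent gaps enclose one run.

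For the converse, an unused frame point that is not a required end point can be moved onto an adjacent isolated run, or deleted if there is none. The sequence then visits every frame point and has the form just described.
\end{proof}

\begin{Remark}\label{cluster}
Suppose that runs must be at least $\delta$ apart, so that $\delta_i=\delta$ for $0<i<N$, $\delta_0=\delta_N=0$ and $\Delta_i=\infty$. By (b), each frame point is replaced by a possibly empty \emph{cluster} of runs spaced exactly $\delta$ apart, with at most one further run between neighbouring clusters. A cluster that replaces a required end point starts at $A$ or ends at $B$.
\end{Remark}

\begin{Remark}
No rigid schedule can be omitted from a class that is to serve all models satisfying M$(k,\sigma)$. Let $C(x)$ be $\mathrm{diag}(x,-x,\ldots,x^{k-1},-x^{k-1},\sigma x^k)$ plus a large multiple of the identity. Each $u_Q$ is a polynomial of degree $k$ with leading sign $\sigma$, so M$(k,\sigma)$ holds. By Lemma \ref{alt} and Proposition \ref{unique}, a rigid schedule is then dominated by no other schedule in its class.
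\end{Remark}

When the constraints only bound the design measure, level crossings take the place of monotone pieces. Let $\nu\leq\mu$ be finite measures on $[A,B]$. For $A\leq t_1\leq\cdots\leq t_k\leq B$, put $J_0=[A,t_1)$, $J_k=(t_k,B]$ and $J_j=(t_j,t_{j+1})$ for $0<j<k$. A design is \emph{switching} if, for some such points, it equals $\mu$ on each $J_j$ with $s_j=1$ and equals $\nu$ on each $J_j$ with $s_j=-1$.

\begin{Theorem}\label{bounded}
Condition L$(k,\sigma)$ holds if and only if the switching designs are complete in $\{\xi:\nu\leq\xi\leq\mu\}$ for all finite $\nu\leq\mu$. Under L$(k,\sigma)$, every design is also dominated by an unconstrained design supported on a frame.
\end{Theorem}
\begin{proof}
Assume L$(k,\sigma)$. Let $\D$ be a bounded class or the class of all designs; both are closed and convex. Given $\xi\in\D$, take $H_n$, $\xi_n$ and $Q_n$ from Lemmas \ref{smooth} and \ref{penalty}, and put $v=\tr(Q_nH_n)$. Applying (\ref{opt}) to $(1-\epsilon)\xi_n+\epsilon\zeta$ and letting $\epsilon\downarrow0$ shows that $\xi_n$ maximizes $\int v\,d\zeta$ on $\D$.

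In the bounded case, there is $c\in v([A,B])$ with $v\leq c$ on the support of $\mu-\xi_n$ and $v\geq c$ on the support of $\xi_n-\nu$. Otherwise a transfer of mass would increase the integral. Order the roots $r_i$ of Lemma \ref{smooth}(b), and let $t_i$ be the point of $[A,B]$ nearest to $r_i$. Then $s_j(v-c)>0$ on $J_j$, so $\xi_n$ is switching. Pass to a subsequence along which $\xi_n$ and its points $t_i$ converge. A compact subset of a limiting $J_j$ eventually lies in the $J_j$ of $\xi_n$. So the limit design is switching, and it dominates $\xi$.

In the unconstrained case take $c=\max v$. Then $\xi_n$ is supported on $\{t_1,\ldots,t_k\}$, and $J_j$ is empty whenever $s_j=1$. With $t_0=A$ and $t_{k+1}=B$, this means that $t_j=t_{j+1}$ whenever $s_j=1$. These common values form a frame containing all of $t_1,\ldots,t_k$. The same holds in the limit.

Finally, suppose that L fails for $Q$, $c$ and $x_0<\cdots<x_k$. Let $\xi$ be uniform on the $m$ points $x_j$ with $s_j=-1$. Let $\mu$ put mass $1/m$ on each of the $k+1$ points, and let $\nu=0$. Then $\xi$ is the only maximizer of $\int u_Q\,d\zeta$ in the class, so no other member dominates it. If $\xi$ were switching, we would have $x_j\notin J_j$ for all $j$. This gives $x_0\geq t_1$, then $x_1\geq t_2$, and eventually $x_k>x_{k-1}\geq t_k$. So $x_k\in J_k$, a contradiction.
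\end{proof}

We now compare M and L with the earlier assumptions. Let $C$ and $\Psi_1,\ldots,\Psi_{k-1}$ be $k$ times differentiable. Yang's recursion, with the whole matrix $C$ in the last row, is
\begin{equation}\label{rec}
f_{l,1}=\Psi_l'\ \ (l<k),\qquad f_{k,1}=C',\qquad f_{l,t}=\Big(\frac{f_{l,t-1}}{f_{t-1,t-1}}\Big)'\ \ (2\leq t\leq l\leq k).
\end{equation}
We say that Y$(k,\sigma)$ holds if $f_{1,1},\ldots,f_{k-1,k-1}$ have no zeros and $\sigma\prod_{l=1}^kf_{l,l}$ is everywhere nonnegative definite. Entries of $C$ in the span of $1,\Psi_1,\ldots,\Psi_{k-1}$ give zero entries of $f_{k,k}$. Hence the assumptions of Theorem 2 of Yang (2010), and those of Theorem 2 of Yang and Stufken (2012), imply Y$(k,\sigma)$, with $\sigma$ the sign of their $F$.

Call a list of continuous functions a Chebyshev system if its determinant at increasing points is always positive. We say that T$(k,\sigma)$ holds if there are $\Psi_l$ such that $\{1,\Psi_1,\ldots,\Psi_{k-1}\}$ and $\{1,\Psi_1,\ldots,\Psi_{k-1},\sigma u_Q\}$ are Chebyshev systems for all $Q>0$. Theorem 1 of Yang and Stufken (2012) assumes this with $z^TC_{22}z$, $z\neq0$, in place of $u_Q$. There $C_{22}$ is a principal block, and all other entries of $C$ are spanned by the first system. By linearity of the determinant in its last row, that assumption implies T$(k,\sigma)$. So does its scalar version in Dette and Melas (2011).

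\begin{Theorem}\label{compare}
\begin{itemize}
\item[(a)] Y$(k,\sigma)$ implies M$(k,\sigma)$.
\item[(b)] T$(k,\sigma)$ implies L$(k,\sigma)$.
\item[(c)] T$(k,\sigma)$ implies both M$(2k,1)$ and M$(2k,-1)$.
\item[(d)] For every even $k\geq4$, some model satisfies T$(k,1)$ but fails M$(k',\pm1)$ for all $k'<2k-3$.
\end{itemize}
\end{Theorem}
\begin{proof}
(a) Suppose M fails for $Q$. Put $v_t=\tr(Qf_{k,t})\prod_{l<t}\mathrm{sign}(f_{l,l})$, so that $v_1=u_Q'$ and $v_{t+1}=(v_t/|f_{t,t}|)'$. By Proposition \ref{steps} and the mean value theorem, $v_1$ takes the signs $-s_1,\ldots,-s_k$ at increasing points. If $v_t$ takes the signs $-s_t,\ldots,-s_k$ in this order, the mean value theorem shows that $v_{t+1}$ takes the signs $-s_{t+1},\ldots,-s_k$. So $\sigma v_k<0$ somewhere, contrary to Y.

(b) The determinant of $\{1,\Psi_1,\ldots,\Psi_{k-1},\sigma(u_Q-c)\}$ at $x_0<\cdots<x_k$ is positive. Its expansion along the last row is a combination of the numbers $s_j\{u_Q(x_j)-c\}$ with positive coefficients. These numbers cannot all be negative.

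(c) For $k=1$, $u_Q$ is monotone, so let $k\geq2$. We use Theorem 1 of Saldanha, Shapiro and Shapiro (2021). It concerns a homogeneous linear differential equation of order $m\geq3$ on an interval, monic and with continuous coefficients, whose nonzero solutions have at most $m-1$ zeros counted with multiplicity. It states that the Wronskian of two independent solutions has at most $2(m-2)$ zeros.

Let $W$ be the span of $1,\Psi_1,\ldots,\Psi_{k-1},u_Q$, and let $\mathcal{B}_n$, $n\geq k$, be the Bernstein operator on $[A,B]$. A nonzero $w\in W$ has at most $k$ zeros. So its values at the $n+1$ nodes are not all zero and change sign at most $k$ times. By Proposition \ref{descartes}, $\mathcal{B}_nw$ has at most $k$ zeros in $(A,B)$ with multiplicity. Thus $\mathcal{B}_nW$ has dimension $k+1$ and a nonvanishing Wronskian on $(A,B)$. It is therefore the solution space of an equation as above, with $m=k+1$.

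The Wronskian of $\mathcal{B}_n1=1$ and $\mathcal{B}_nu_Q$ is $(\mathcal{B}_nu_Q)'$, so this derivative has at most $2k-2$ zeros in $(A,B)$. If either condition in (c) failed, some $u_Q$ would have $2k$ successive increments of alternating signs, by Proposition \ref{steps}. So would $\mathcal{B}_nu_Q$ for large $n$, and its derivative would have at least $2k-1$ zeros.

(d) Let $k=2d$, $[A,B]=[0,2d]$ and $f=(1,x,\ldots,x^d)^T$. Put $C=ff^T/w$, where
\[
w(x)=\prod_{i=d+1}^{2d-1}\{(x-i)^2+\epsilon\},\qquad\text{and let}\quad q(x)=\prod_{i=1}^{d}\{(x-i)^2+\epsilon\}.
\]
The functions $x^l/w$, $0\leq l<k$, form a Chebyshev system whose span contains $1$, and $f^TQf$ has degree $k$ and a positive leading coefficient. Hence T$(k,1)$ holds. For small $\eta>0$ the polynomial $q-\eta f^Tf$ is nonnegative on the line, and so is a sum of squares. Therefore $q/w=u_Q$ for some $Q>0$.

As $\epsilon\downarrow0$, $q/w$ tends to $0$ at $1,\ldots,d$, to infinity at $d+1,\ldots,2d-1$, and to finite positive limits at the half-integers. For small $\epsilon$ it thus has $4d-3$ increments of alternating signs along
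\[
\tfrac12,\ 1,\ \tfrac32,\ \ldots,\ d,\quad d+1,\ d+\tfrac32,\ \ldots,\ 2d-\tfrac12 .
\]
Proposition \ref{steps} gives the conclusion.
\end{proof}

\begin{Remark}
M and L also cover models outside the Chebyshev assumption. For $C=ff^T$ with $f=(1,\cos x,\sin x)^T$ on $[0,2\pi]$, the function $u_I$ is constant, so T fails for every $k$. Each $u_Q$ has at most five monotone pieces, so M$(6,-1)$ holds.
\end{Remark}

\section{Applications}
To use Theorem \ref{exact}, one only has to find a pair $(k,\sigma)$. It then serves for all $N$, all weights and all constraints (\ref{poly}).

\subsection{Models with three or four parameters}
Consider independent normal errors with constant variance and the following mean functions, where all $\theta_i>0$ and $A>0$.
\begin{center}\small
\begin{tabular}{llc}
Model & Mean & $(k,\sigma)$\\ \hline
Emax & $\theta_0+\theta_1x/(x+\theta_2)$ & $(4,1)$\\
Log-linear & $\theta_0+\theta_1\log(x+\theta_2)$ & $(4,1)$\\
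Exponential & $\theta_0+\theta_1e^{x/\theta_2}$ & $(5,1)$\\
Sigmoid Emax & $\theta_0x^{\theta_2}/(\theta_1+x^{\theta_2})$ & $(6,-1)$\\
LINEXP & $\theta_0+\theta_1x+\theta_2(e^{-\theta_3x}-1)$ & $(6,1)$\\
Two exponentials & $\theta_0e^{-\theta_1x}+\theta_2e^{-\theta_3x}$, \ $1<\theta_3/\theta_1<61.98$ & $(7,-1)$\\
Emax-PK1 & $\theta_0+\theta_1D/(D+\theta_2e^{\theta_3x})$, \ $D>0$ known & $(8,-1)$\\
Four-parameter logistic & $\theta_0+\theta_1/\{1+e^{(\theta_2-x)/\theta_3}\}$ & $(8,-1)$
\end{tabular}
\end{center}

\begin{Theorem}
Each model in the table satisfies M$(k,\sigma)$ with the pair shown. Let $p$ be its number of parameters and let $\delta\geq0$. Every $N$-run design with spacing at least $\delta$ is dominated by another such design that consists of at most $p$ clusters with spacing $\delta$ and at most $p-1$ further runs.
\end{Theorem}
\begin{proof}
The functions $f_{l,l}$ are computed in the proofs of Theorems 3, 4, 6 and 7 of Yang (2010) and in Sections 4.1 and 4.2 of Yang and Stufken (2012). They establish Y, with the listed $k$, in a variable that is monotone in $x$. Theorem \ref{compare}(a) and the rule for changes of variable give the listed pairs. In each case a frame has at most $p$ points, so Remark \ref{cluster} applies.
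\end{proof}

For example, in the Emax-PK1 model, four bursts of samples at the highest permitted rate and three further samples suffice, whatever the sample size and the Loewner monotone criterion.

\subsection{Models with $d+1$ parameters}
For polynomial regression nothing can be removed from our class. Call a design \emph{admissible in} $\Pc$ if every member of $\Pc$ that dominates it has the same information matrix.

\begin{Theorem}\label{polyreg}
Let $C=ff^T$ with $f=(1,\varphi,\ldots,\varphi^d)^T$, where $d\geq1$ and $\varphi$ has a continuous positive derivative. In any schedule class $\Pc$, a schedule is admissible if and only if it is rigid for $(k,\sigma)=(2d,1)$. In that case no other schedule in $\Pc$ dominates it.
\end{Theorem}
\begin{proof}
Each $u_Q$ is a polynomial of degree $2d$ in $\varphi$ with a positive leading coefficient, so M$(2d,1)$ holds. Let $\bx$ be rigid and let $\by\in\Pc$ dominate it. Put $m_l=\int\varphi^l\,d(\xi_\by-\xi_\bx)$. The matrix $(m_{i+j})_{i,j=0}^d$ is nonnegative definite and $m_0=0$. A zero diagonal entry forces its row to vanish. Applying this to rows $0,\ldots,d-1$ in turn gives $m_0=\cdots=m_{2d-1}=0$, while $m_{2d}\geq0$. By Lemma \ref{alt} and Proposition \ref{unique}, $\by=\bx$.

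Conversely, an admissible $\by$ is dominated by a rigid $\bx$, and so has the same information matrix. Then $\by$ dominates $\bx$, and $\by=\bx$.
\end{proof}

Theorem \ref{polyreg} includes the Emax model, with $d=2$ and $\varphi=-1/(x+\theta_2)$. It also shows that the isolated runs in Theorem \ref{exact} cannot be dispensed with.

Now let $f=(1,x,\ldots,x^d)^T$, and let the error variance be proportional to $1/\lambda(x)$, so that $C=\lambda ff^T$.

\begin{Theorem}
Let $\lambda(x)=e^{\beta x-\kappa x^2}\prod_{i=1}^r|x-z_i|^{\alpha_i}$, where $r\geq0$, $\kappa\geq0$, $\alpha_i>0$, and the $z_i$ are distinct real numbers outside $(A,B)$. Then M$(2d+2,-1)$ holds, so frames have at most $d+1$ points whatever the value of $r$.
\end{Theorem}
\begin{proof}
By Proposition \ref{steps}, M is preserved by uniform limits, so we may take $\kappa>0$. We count zeros by the classical argument of Laguerre. Write $u_Q=\lambda q$, where $q=f^TQf$ is positive on the line and has degree $2d$. Then $q(x)\prod_i(x-z_i)\,u_Q'/u_Q$ is a polynomial of degree $2d+r+1$.

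The $z_i$ cut the line into $r+1$ open intervals. On each of them $u_Q$ is positive and tends to zero at both ends, so each contains a critical point. The interval containing $(A,B)$ therefore has at most $2d+1$ critical points. It has at most $2d+2$ monotone pieces, and the last is decreasing.
\end{proof}

This family contains the Jacobi, Laguerre and Hermite weights in parts (i), (iii) and (iv) of Theorem 9 of Yang (2010).

\subsection{Loglinear model with polynomial terms}
For the quadratic Poisson model, Yang (2010) needed an auxiliary function because a derivative in (\ref{rec}) vanishes, and asked how such zeros should be treated. Condition M can be checked without the recursion.

\begin{Theorem}
Let the responses be Poisson with mean $e^{\eta(x)}$, where $\eta(x)=\sum_{i=0}^d\theta_ix^i$, $d\geq1$ and $\theta_d\neq0$. Then Theorem \ref{exact} applies with $k=3d$ and $\sigma=\mathrm{sign}(\theta_d)$.
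\end{Theorem}
\begin{proof}
Here $u_Q=e^\eta q$ with $q=f^TQf$, and $u_Q'=e^\eta(\eta'q+q')$. The last factor has degree $3d-1$ and leading sign $\sigma$. So M$(3d,\sigma)$ holds.
\end{proof}

\section{Discussion}
The de la Garza phenomenon does not depend on the freedom to choose weights. Under Yang's assumption, and more generally under Condition M, it takes place inside the class of feasible designs. For exact designs with windows and gap bounds, the search reduces to finitely many faces of dimension at most $k-1$, however large $N$ is. Since adding a fixed matrix preserves the Loewner ordering, the same classes serve for the later stages of a multistage experiment.

Two limits should be kept in mind. First, the necessity parts of Theorems \ref{main} and \ref{bounded} refer to all classes at once. For one model and one class a smaller complete class may exist, although Theorem \ref{polyreg} rules this out for polynomial regression with schedule constraints. Second, Theorem \ref{main} gives a reduction only when designs can be moved continuously. Exact designs on a finite grid form a finite class in which every design is rigid, and they require other methods.

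\section{Appendix}
Section 6.1 collects five propositions. Section 6.2 uses them to prove Lemmas \ref{smooth}--\ref{alt}. For continuously differentiable $\psi$, integration by parts gives
\begin{equation}\label{parts}
\int\psi\,d(\zeta-\xi)=\int_A^B\psi'\,(F_\xi-F_\zeta)\,dx .
\end{equation}
Zeros are ignored when counting the sign changes of a sequence.

\subsection{Some useful propositions}
\begin{Proposition}\label{steps}
A continuous function $u$ on $[A,B]$ has a partition as in M$(k,\sigma)$ if and only if there are no $a_1<b_1\leq a_2<b_2\leq\cdots\leq a_k<b_k$ with $s_j\{u(b_j)-u(a_j)\}<0$ for all $j$.
\end{Proposition}
\begin{proof}
If both a partition and such pairs exist, then $b_1>t_1$. Hence $a_2>t_1$ and $b_2>t_2$, and eventually $b_k>t_k=B$, which is impossible.

Conversely, put $t_0=A$, and let $t_j$ be the largest $t\in[t_{j-1},B]$ such that $s_ju$ is nondecreasing on $[t_{j-1},t]$. If $t_k=B$ we have a partition. Otherwise, for each $j$, every interval $(t_j,t_j+\epsilon)$ contains a pair $a_j<b_j$ with $s_j\{u(b_j)-u(a_j)\}<0$. Choose the $k$th pair first, then the $(k-1)$th inside $(t_{k-1},a_k)$, and so on.
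\end{proof}

The next fact is the variation diminishing property of Bernstein polynomials (Schoenberg, 1959).

\begin{Proposition}\label{descartes}
Let $b_0,\ldots,b_m$ be not all zero and have at most $l$ sign changes. Then $S(x)=\sum_ib_i\binom mix^i(1-x)^{m-i}$ has at most $l$ zeros in $(0,1)$, counted with multiplicity. If also $\sigma b_m>0$, then $S(x)=\sigma g(x)\prod_{i=1}^l(x-r_i)$, where $r_i\in[0,1)$ and $g$ is smooth and positive on $(0,1]$.
\end{Proposition}
\begin{proof}
Apply Descartes' rule of signs to $S(x)/(1-x)^m$, a polynomial in $x/(1-x)$. For the factorization, list the zeros in $(0,1)$ with multiplicity and complete the list with $r_i=0$. The resulting $g$ has no zero in $(0,1]$, and $g(1)>0$ because $S(1)=b_m$.
\end{proof}

\begin{Proposition}\label{balance}
Let $\xi$ be movable, with the notation of Definition \ref{rigid}. Let $g$ be continuous and positive, and let $0<\alpha\leq\epsilon$. There is $h\in[0,\epsilon]^k$ with $\sum_jh_j=\alpha$ and
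\begin{equation}\label{orth}
\int_A^Bg(x)\,x^l\,D_h(x)\,dx=0,\qquad l=0,\ldots,k-2 .
\end{equation}
\end{Proposition}
\begin{proof}
We may assume $k\geq2$. Let $\Sigma=\{h\geq0:\sum h_j=\alpha\}$ and $I_j=(t_{j-1},t_j)$. For $\eta>0$ and $h\in\Sigma$, define the probability densities
\[
\chi_j=\frac{(|D_h|+\eta)\,1_{I_j}}{h_j+\eta|I_j|},\qquad j=1,\ldots,k.
\]
They depend continuously on $h$ in $L^1$. Consider the $(k-1)\times k$ matrix with entries $\int gx^l\chi_j\,dx$, and let $V_j(h)$ be its minor without column $j$. This minor is the integral of a Vandermonde determinant at increasing points against a positive weight. So $V_j$ is positive and continuous on $\Sigma$. Expanding a determinant with a repeated row gives
\[
\sum_js_jV_j(h)\int gx^l\chi_j\,dx=0,\qquad l=0,\ldots,k-2.
\]
By Brouwer's theorem, the map $h\mapsto\alpha(V_1(h),\ldots,V_k(h))/\sum_jV_j(h)$ has a fixed point $h=h^\eta$ in $\Sigma$. At this point (\ref{orth}) holds with $\sum_js_jh_j\chi_j$ in place of $D_h$.

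Now $D_h=\sum_js_j|D_h|1_{I_j}$ almost everywhere. Both $h_j\chi_j$ and $|D_h|1_{I_j}$ are at $L^1$ distance $\eta|I_j|$ from $(|D_h|+\eta)1_{I_j}$. So $\sum_js_jh_j\chi_j$ is within $2\eta(B-A)$ of $D_h$ in $L^1$. Any limit point of $h^\eta$ as $\eta\downarrow0$ therefore satisfies (\ref{orth}).
\end{proof}

For distinct schedules $\bx$ and $\by$, let $e=\by-\bx$ have $m-1$ sign changes. Split $\{1,\ldots,N\}$ into consecutive blocks $N_1,\ldots,N_m$ with alternating signs $\tau_1,\ldots,\tau_m$, such that $\tau_je_i\geq0$ on $N_j$, with at least one strict inequality in each block. Then
\begin{equation}\label{crit}
e\text{ alternates}\iff m>k,\ \text{ or }\ m=k\text{ and }\tau_m=\sigma.
\end{equation}
For $\lambda\in[0,1]^m$, define $\bx^\lambda$ by $x_i^\lambda=x_i+\lambda_je_i$ for $i\in N_j$.

\begin{Proposition}\label{blocks}
If $\bx,\by\in\Pc$, then $\bx^\lambda\in\Pc$ for all $\lambda\in[0,1]^m$. There are $A=t_0<\cdots<t_m=B$, not depending on $\lambda$, such that $D=F_{\xi_\bx}-F_{\xi_{\bx^\lambda}}$ satisfies
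\[
\tau_jD\geq0\ \text{ on }(t_{j-1},t_j),\qquad\int_{t_{j-1}}^{t_j}|D|\,dx=\lambda_j\sum_{i\in N_j}\omega_i|e_i| .
\]
\end{Proposition}
\begin{proof}
Every coordinate and every gap of $\bx^\lambda$ lies between its values at $\bx$ and $\by$. This needs checking only for gap $i$, where $i$ is the last index of a block $N_j$ with $j<m$. That gap changes by $\lambda_{j+1}e_{i+1}-\lambda_je_i$. Since $e_ie_{i+1}\leq0$, this lies between $0$ and $e_{i+1}-e_i$. So $\bx^\lambda\in\Pc$.

For the same $i$, one of the intervals $[x_i,x_{i+1}]$ and $[y_i,y_{i+1}]$ contains the other. Choose $t_j$ in both. Then the runs of block $j$, in both $\bx$ and $\by$, lie in $[t_{j-1},t_j]$. One of them differs between $\bx$ and $\by$, so $t_{j-1}<t_j$. Finally, run $i\in N_j$ contributes $\tau_j\omega_i$ to $D$ between $x_i$ and $x_i^\lambda$, and nothing elsewhere.
\end{proof}

The last proposition is a crossing argument in the manner of Karlin and Novikoff (1963).

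\begin{Proposition}\label{unique}
Let $\varphi$ have a continuous positive derivative, let $\bx,\by\in\Pc$, and put $m_l=\int\varphi^l\,d(\xi_\by-\xi_\bx)$. If $m_l=0$ for $l<k$, $\sigma m_k\geq0$, and $\by-\bx$ does not alternate, then $\by=\bx$.
\end{Proposition}
\begin{proof}
Suppose $\by\neq\bx$, and apply Proposition \ref{blocks} with all $\lambda_j=1$. Let $\Omega$ be a polynomial with $\Omega'(z)=\prod_{j=1}^{m-1}\{z-\varphi(t_j)\}$. It has degree $m$ and a positive leading coefficient. By (\ref{parts}),
\[
\tau_m\int\Omega(\varphi)\,d(\xi_\by-\xi_\bx)=\int_A^B|\Omega'(\varphi)|\,\varphi'\,|D|\,dx>0 .
\]
By (\ref{crit}), either $m<k$, or $m=k$ and $\tau_m=-\sigma$. The left side is zero in the first case and at most zero in the second, a contradiction.
\end{proof}

\subsection{Proofs of Lemmas \ref{smooth}--\ref{alt}}
\begin{proof}[Proof of Lemma \ref{smooth}]
After an increasing affine change of variable, assume $0<A<B<1$. Put $K=\max_{[A,B]}\|C\|$ and extend $C$ to $[0,1]$ by
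\[
C(x)=C(A)\quad(x\leq A),\qquad C(x)=C(B)+\sigma(2K+2)\frac{x-B}{1-B}\,I\quad(x\geq B).
\]
For $Q>0$, the extended $u=u_Q$ is constant on $[0,A]$, and $\sigma u$ is strictly increasing on $[B,1]$. Let
\[
H_n(x)=\sum_{i=0}^nC(i/n)\binom nix^i(1-x)^{n-i}.
\]
Then $H_n\to C$ uniformly. Discarding finitely many $n$, we have $1-1/n>B$ and $\|H_n\|\leq K+1$ on $[A,B]$.

(a) The extended $u$ has a partition of $[0,1]$ as in M$(k,\sigma)$, obtained by lengthening the first and last pieces. The Bernstein coefficients of $v'$ are $b_i=n\{u((i+1)/n)-u(i/n)\}$, $0\leq i<n$, and $\sigma b_{n-1}>0$. If they had $k$ or more sign changes, some subsequence would have the signs $-s_1,\ldots,-s_k$, contrary to Proposition \ref{steps}. So Proposition \ref{descartes} applies with $l=k-1$.

(b) The Bernstein coefficients of $v-c$ are $b_i=u(i/n)-c$. We have $|c|\leq(K+1)\tr Q$ and $\sigma u(1)\geq(K+2)\tr Q$, so $\sigma b_n>0$. Suppose the $b_i$ had more than $k$ sign changes. Then there would be $x_0<\cdots<x_k$ in $[0,1]$ with $s_j\{u(x_j)-c\}<0$. Since $u$ is constant on $[0,A]$, we have $x_1>A$. Since $\sigma u$ increases on $[B,1]$, we have $x_{k-1}<B$. Replacing $x_0$ by $\max(x_0,A)$ and $x_k$ by $\min(x_k,B)$ preserves the order and the inequalities, contrary to L$(k,\sigma)$. So Proposition \ref{descartes} applies with $l=k$.
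\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
Fix $n$. Put $v=\tr(Q_nH_n)$, and take $g$ and the $r_i$ from Lemma \ref{smooth}(a). Suppose that $\xi_n$ is movable, with points $t_j$ and designs $\zeta_h$. Put $\pi(x)=\prod_{j=1}^{k-1}(x-t_j)$. For $0<\alpha\leq\epsilon$, choose $h$ by Proposition \ref{balance}. On $(t_{j-1},t_j)$ the sign of $\sigma\pi$ is $s_j$, so
\[
\rho:=\sigma\int_A^Bg\pi D_h\,dx=\int_A^Bg\,|\pi|\,|D_h|\,dx,\qquad 0<\rho\leq\alpha\max(g|\pi|).
\]
The polynomial $\prod_i(x-r_i)-\pi(x)$ has degree at most $k-2$. By (\ref{parts}) and (\ref{orth}),
\begin{equation}\label{gain}
\int v\,d(\zeta_h-\xi_n)=\rho .
\end{equation}

Let $\psi$ be an entry of $H_n$. Let $S$ be the polynomial of degree at most $k-2$ that interpolates $\psi'/g$ at $t_1,\ldots,t_{k-1}$, with $S=0$ if $k=1$. Since $\psi'/g$ is smooth, the interpolation remainder satisfies $|\psi'/g-S|\leq K'|\pi|$ on $[A,B]$. Here $K'$ can be chosen independently of the entry and of $\alpha$. Using (\ref{parts}) and (\ref{orth}) again,
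\begin{equation}\label{loss}
\Big|\int\psi\,d(\zeta_h-\xi_n)\Big|=\Big|\int_A^Bg\,(\psi'/g-S)\,D_h\,dx\Big|\leq K'\rho .
\end{equation}
Substituting (\ref{gain}) and (\ref{loss}) into (\ref{opt}) gives $\rho\leq K_n(pK')^2\rho^2$. This is impossible for small $\alpha$, because $\rho$ is positive and tends to zero with $\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{alt}]
Suppose that $\by\in\Pc$ and $\by-\bx$ alternates. By (\ref{crit}), some $k$ consecutive blocks have the signs $s_1,\ldots,s_k$. Apply Proposition \ref{blocks} with $\lambda_j=0$ on all other blocks, and extend the first and last of the $k$ intervals to $A$ and $B$. After rescaling the $k$ remaining parameters we obtain (\ref{move}). So $\bx$ is movable.

Conversely, let $\bx$ be movable. Take $h$ with all $h_j>0$, and write $\zeta_h=\xi_\by$. Then $F_{\xi_\bx}-F_{\xi_\by}$ takes the signs $s_1,\ldots,s_k$, in this order, on sets of positive length. By Proposition \ref{blocks}, $(s_1,\ldots,s_k)$ is a subsequence of $(\tau_1,\ldots,\tau_m)$. So $\by-\bx$ alternates.

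For fixed $\by$, alternation of $\by-\bx$ is an open condition on $\bx$. Hence the non-movable schedules form a closed set, and they are exactly the rigid ones.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Arnold, V. I. (1986). Hyperbolic polynomials and Vandermonde mappings. \emph{Funct. Anal. Appl.} 20.
\item Constantine, K. B., Lim, Y. B. and Studden, W. J. (1987). Admissible and optimal exact designs for polynomial regression. \emph{J. Statist. Plann. Inference} 16.
\item de la Garza, A. (1954). Spacing of information in polynomial regression. \emph{Ann. Math. Statist.} 25, 123--130.
\item Dette, H., Liu, X. and Yue, R.-X. (2020). Design admissibility and de la Garza phenomenon in multi-factor experiments. arXiv:2003.09493.
\item Dette, H. and Melas, V. B. (2011). A note on the de la Garza phenomenon for locally optimal designs. \emph{Ann. Statist.} 39, 1266--1281.
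\item Dette, H. and Schorning, K. (2013). Complete classes of designs for nonlinear regression models and principal representations of moment spaces. \emph{Ann. Statist.} 41, 1260--1267.
\item Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. \emph{Pacific J. Math.} 13.
\item Karlin, S. and Studden, W. J. (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Wiley.
\item Kostov, V. P. (1989). On the geometric properties of Vandermonde's mapping and on the problem of moments. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 112.
\item Krein, M. G. and Nudelman, A. A. (1977). \emph{The Markov Moment Problem and Extremal Problems}. Amer. Math. Soc.
\item Lien, A. and Schabert, R. (2024). Shellable slices of hyperbolic polynomials and the degree principle. arXiv:2402.05702.
\item Meguerditchian, I. (1992). A theorem on the escape from the space of hyperbolic polynomials. \emph{Math. Z.} 211.
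\item Nesterov, Y. (2007). Smoothing technique and its applications in semidefinite optimization. \emph{Math. Program.} 110.
\item Reuter, T. and Schwabe, R. (2023). Optimal subsampling design for polynomial regression in one covariate. arXiv:2301.03295.
\item Sahm, M. and Schwabe, R. (2001). A note on optimal bounded designs. In \emph{Optimum Design 2000}, 131--140. Kluwer.
\item Saldanha, N., Shapiro, B. and Shapiro, M. (2021). Grassmann convexity and multiplicative Sturm theory, revisited. \emph{Mosc. Math. J.} 21. arXiv:1902.09741.
\item Schoenberg, I. J. (1959). On variation diminishing approximation methods. In \emph{On Numerical Approximation}. Univ. Wisconsin Press.
\item Ursell, H. D. (1959). Inequalities between sums of powers. \emph{Proc. London Math. Soc.} (3) 9.
\item Wynn, H. P. (1982). Optimum submeasures with applications to finite population sampling. In \emph{Statistical Decision Theory and Related Topics III}. Academic Press.
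\item Yang, M. (2010). On the de la Garza phenomenon. \emph{Ann. Statist.} 38, 2499--2524. Theorem numbers refer to arXiv:0912.3861.
\item Yang, M. and Stufken, J. (2009). Support points of locally optimal designs for nonlinear models with two parameters. \emph{Ann. Statist.} 37, 518--541.
\item Yang, M. and Stufken, J. (2012). Identifying locally optimal designs for nonlinear models: A simple extension with profound consequences. \emph{Ann. Statist.} 40, 1665--1681.
\end{list}

\end{document}
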